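# Offline-Sampling SMPC under Parametric Uncertainty and Unbounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—The offline-sampling Stochastic Model Predictive Control scheme of Mammarella et al. bounds the long-run mean square of the state of a linear system with parametric uncertainty and hard input constraints. It requires a bounded disturbance and an initial state in a robust invariant set. This paper gives conditions under which both requirements can be removed, for arbitrary bounded i.i.d. system matrices and an independent, zero-mean, i.i.d. disturbance.

Suppose that the disturbance has all moments. Then time-averaged moment bounds of every order are attainable from all initial states if and only if the system is mean-square stabilizable and its open-loop matrices have joint spectral radius at most one. If moreover the disturbance is unbounded and these matrices have no common invariant subspace, the bound of order two is attainable if and only if the same conditions hold or the open loop is mean-square stable. For a bound of a given order, conditions on finitely many moments suffice. Their number grows exponentially with the state dimension, and an example shows that exponential growth is unavoidable.

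Under the sufficient conditions and mild conditions on the terminal set, a recovery mode is added to the scheme. It preserves the asymptotic constant and the violation probabilities up to a term proportional to a tail moment of the disturbance.

**Index Terms**—Stochastic Model Predictive Control; Chance Constraints; Multiplicative Uncertainty; Bounded Inputs; Joint Spectral Radius.

## I. Introduction

Model predictive control is a standard tool for constrained multivariable systems. Its stochastic version (SMPC) uses a probabilistic model of the uncertainty to trade rare constraint violations for performance. Offline sampling makes SMPC fast enough for embedded use: the chance constraints are replaced by linear inequalities in the design phase, and only a quadratic program is solved online [2].

Mammarella et al. [1] developed this idea into the OS-SMPC scheme, which handles parametric uncertainty and additive noise together. Their main result [1, Prop. 3] is the case $r=2$ of the asymptotic bound

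$$
\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\mathbb E\|x_k\|^r\le C. \tag{1}
$$

Their statement omits the expectation, but their proof takes it.

That result rests on a robust invariant set. The disturbance must be bounded and the initial state must lie in the set. A single disturbance outside the assumed support can leave the controller undefined. The extension to unbounded disturbances is listed as open in [2], and the more recent sampling-based scheme [3] still assumes compact support.

This paper makes two contributions. First, it extends the guarantees of [1] to unbounded disturbances and arbitrary initial states, under a growth condition on the open loop and mild conditions on the terminal set (Propositions 1–3). Second, it shows to what extent the growth condition is necessary for any controller (Propositions 4–6). For disturbances with all moments, this gives an exact criterion for bounds of all orders. It also gives an exact criterion for order two when the disturbance is unbounded and the open-loop matrices are irreducible.

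### A. Bounded Inputs and Parametric Uncertainty

A deterministic linear system is globally stabilizable by bounded feedback exactly when it is stabilizable and has spectral radius at most one [4]. Bounded variance under additive noise was reported for such plants in [5]. For a Lyapunov stable state matrix, it is proved under a fourth-moment condition in [6], [7]. It is also shown in [7] that unbounded noise rules out eigenvalues outside the unit circle. Random input channels are treated in [8], [9].

SMPC schemes that combine chance constraints, hard input bounds and unbounded noise are available for a known Schur stable matrix [10] and for contracting nonlinear dynamics [11]. Impossibility results for continuous-time multiplicative noise under a power constraint appear in [12].

In the positive results above, the state matrix is constant or the dynamics contract. Where they apply, they need fewer moments than the general result below. The new case here is a random state matrix that does not contract, for which there is no Jordan form to work with. Random products can create heavy tails from light-tailed noise [19], and random couplings between marginal modes amplify these tails further.

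The main tool is a family of low-energy controls whose estimates hold in $L^p$ with exponents independent of $p$. Several known ideas enter the construction:

- induction along a triangular form with separated gains, as in nested saturation designs [13];
- low-gain Riccati feedback [14] and control with vanishing energy [15];
- extremal $L^p$ norms [16] and the relation between the $p$-radius and the joint spectral radius [17];
- splitting the state between a local law and a recovery law, as in anti-windup design [18].

### B. The Rendezvous Problem

The application in [1] is automated rendezvous and docking. Thrusters saturate, the relative motion has no natural damping, and the noise is modeled as a truncated Gaussian. The results below decide, for several such models, whether the truncation is needed.

Section II presents the scheme and its guarantees. Section III gives the necessary and sufficient conditions, Section IV applies them to proximity operations, and Section V concludes. The longer proofs are in the appendices.

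*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_P^2=x^TPx$, and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. The $i$-th entry or row is $[\cdot]_i$, and $\Pi_{\mathbb U}$ is the Euclidean projection onto $\mathbb U$. The letter $c$ denotes finite positive constants that may change from line to line.

## II. SMPC Design under Uncertainty and Unbounded Noise

Consider the system

$$
x_{k+1}=A_kx_k+B_ku_k+d_k, \tag{2}
$$

where $A_k=A(q_k)$, $B_k=B(q_k)$, $d_k=B_w(q_k)w_k$ and $x_k\in\mathbb R^n$. The input must lie in a compact convex set $\mathbb U$ with the origin in its interior. A controller is *admissible* if $u_k\in\mathbb U$ is a measurable function of $x_0,\dots,x_k$ and of independent random numbers.

**Assumption 1 (Stochastic Uncertainty).** The sequences $(q_k)$ and $(w_k)$ are i.i.d. and independent of each other. The matrices $A(q)$, $B(q)$, $B_w(q)$ are bounded, and $\mathbb Ew_k=0$.

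**Assumption 2 (Mean-Square Stabilizability).** For given $Q,R\succ0$, there are $K$ and $P\succ0$ such that

$$
Q+K^TRK+\mathbb E[(A_k+B_kK)^TP(A_k+B_kK)]\preceq P. \tag{3}
$$

This is the inequality in [1, Assumption 3]. Let $\mathcal A$ be the support of $A_k$, let $\Phi_k=A_{k-1}\cdots A_0$, and define the *$p$-radius*

$$
\rho_p=\lim_{k\to\infty}\|\Phi_k\|_{L^p}^{1/k}=\inf_{k\ge1}\|\Phi_k\|_{L^p}^{1/k},\qquad 1\le p\le\infty. \tag{4}
$$

It is nondecreasing in $p$. The condition $\rho_2<1$ is mean-square stability of the open loop, and $\rho_\infty$ is the joint spectral radius of $\mathcal A$. The set $\mathcal A$ is *irreducible* if its matrices have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

Put $b=3^n$ and $\kappa_n=n\,27^{n+1}$.

**Assumption 3 (Open-Loop Growth, order $r\ge2$).** One of the following holds.

- **(S)** $\rho_r<1$ and $\mathbb E\|w_k\|^r<\infty$. In this case set $p=s=r$.
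- **(M)** $\rho_{\bar p}\le1$ and $\mathbb E\|w_k\|^{\bar p}<\infty$ for some finite $\bar p>\kappa_nr$. In this case set $p=\kappa_nr$ and $s=3b(r+1)$.

The stable case (S) is routine. The marginal case (M) holds for every $r$ if $\rho_\infty\le1$ and the disturbance is, for example, Gaussian.

### A. Offline Sampling for the Truncated System

Fix a compact convex set $\mathbb W\ni0$. Let $\mathbb P^\circ$ and $\mathbb E^\circ$ refer to the disturbance conditioned on $\mathbb W$. Applied to this truncated system, the design of [1] produces a set $\mathbb C$ and a measurable feedback $u_{\rm MPC}$ on $\mathbb C$, evaluated by a quadratic program. Write $x^+$ for the successor of $x$ under this feedback.

**Assumption 4 (Truncated Design).**

1. $\mathbb C$ is compact. For $x\in\mathbb C$, we have $u_{\rm MPC}(x)\in\mathbb U$, and $x^+\in\mathbb C$ for all $q$ and all $w\in\mathbb W$.
2. For $x\in\mathbb C$ and each state constraint $\alpha$, $\ \mathbb P^\circ\{[H_x]_\alpha x^+>[h_x]_\alpha\}\le\epsilon_\alpha$.
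3. A compact convex terminal set $\mathbb X_f\subseteq\mathbb C$ has the origin in its interior, satisfies $K\mathbb X_f\subseteq\mathbb U$, and is invariant under $u=Kx$ for all $q$ and all $w\in\mathbb W$.
4. $\mathbb P\{w_k\in\beta\mathbb W\}\ge\pi>0$ for some $\beta\in(0,1)$.

The invariance in item 1 and the bound in item 2 are provided by [1, Props. 1 and 2], the latter with confidence $1-\delta$ for each $\alpha$. Item 3 is the terminal set of [1], required in addition to lie in $\mathbb C$ and to be a neighborhood of the origin.

A number $C_0$ is a *certified constant* of the truncated loop if some measurable $W:\mathbb C\to[0,\omega]$, with $\omega<\infty$, satisfies

$$
\mathbb E^\circ W(x^+)\le W(x)-\|x\|^2+C_0,\qquad x\in\mathbb C. \tag{5}
$$

The last inequality of [1, App. B] has this form, with $W$ a multiple of the value function and $C_0=C(\epsilon_f)$. A certified constant always exists, since one can take $W=0$ and $C_0=\max_{\mathbb C}\|x\|^2$.

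The truncation error will be measured by the tail moment

$$
\mu=\mathbb E\big[(1+\|w_k\|^s)\,\mathbf 1\{w_k\notin\mathbb W\}\big]. \tag{6}
$$

### B. Recovery Maneuvers

A *plan* is a sequence of random matrices $(X_k,U_k)$, depending only on $q_0,\dots,q_{k-1}$, such that

$$
X_0=I,\qquad X_{k+1}=A_kX_k+B_kU_k.
$$

A superscript $(j)$ means that a plan is evaluated on $q_j,q_{j+1},\dots$. It is then independent of the past at time $j$.

**Lemma 1 (Low-Energy Plans).** Under Assumptions 1–3, there is $c$ such that for every $\eta\in(0,1]$ some plan satisfies

$$
\sum_{k\ge0}\|U_k\|_{L^p}^2\le c\eta^2,\qquad
\sum_{k\ge0}e^{k\eta^b/c}\big(\|X_k\|_{L^p}+\|U_k\|_{L^p}\big)\le c\eta^{-b}. \tag{7}
$$

The proof is in Appendix B. In the two maneuvers below, time is counted from the start of the maneuver.

*Far maneuver.* In case (S), apply $u=0$ for a fixed number $T$ of steps, chosen so that $\|\Phi_T\|_{L^r}\le1/4$.

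In case (M), put $D=1+\lfloor\|x_0\|\rfloor$ and $T=D^{3b}$. Let $(X,U)$ and $(X',U')$ be the plans of Lemma 1 for $\eta=D^{-2}$ and $\eta=D^{-1/(2b)}$, respectively. For $k<T$, apply

$$
u_k=\Pi_{\mathbb U}\hat u_k,\qquad \hat u_k=U_kx_0+\sum_{j=1}^{k}U'^{(j)}_{k-j}\,d_{j-1}. \tag{8}
$$

Thus a slow plan removes the initial state, while a faster one absorbs the noise.

As written, (8) uses past values of $(q_j,w_j)$, which are not measured. They can be replaced by samples. After measuring $x_{j+1}$, draw $(\tilde q_j,\tilde w_j)$ from the conditional law of $(q,w)$ given

$$
A(q)x_j+B(q)u_j+B_w(q)w=x_{j+1}.
$$

Given the past, $(\tilde q_j,\tilde w_j,x_{j+1})$ has the same law as $(q_j,w_j,x_{j+1})$. By induction, using the samples in (8) leaves the law of the states and inputs unchanged. The maneuver is therefore admissible, and it can be analyzed with the true values.

**Lemma 2 (Far Maneuver).** Under Assumptions 1–3, for every $x_0\in\mathbb R^n$,

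$$
\mathbb E\|x_T\|^s\le\tfrac12\|x_0\|^s+c,\qquad
T^2+\sum_{k<T}\mathbb E\|x_k\|^r\le c(1+\|x_0\|^s). \tag{9}
$$

Let $V(x)=1+\|x\|^s$. By (9), we can fix $D_0>0$ such that $\mathbb EV(x_T)\le\frac34V(x_0)$ whenever $\|x_0\|>D_0$.

*Near maneuver.* Choose $\varrho>0$ such that both $(1-\beta)\mathbb U$ and $(1-\beta)\mathbb X_f$ contain the ball of radius $\varrho$ about the origin. Choose $\gamma>0$, $K'$ and $P'\succ0$ with

$$
\gamma I+K'^TK'+\mathbb E[(A_k+B_kK')^TP'(A_k+B_kK')]=P',\qquad \|P'\|\le\frac{\varrho^2}{2D_0^2}. \tag{10}
$$

Let $\xi_k$ be the point of $\beta\mathbb X_f$ closest to $x_k$ in the norm $\|\cdot\|_{P'}$. For $M=\lceil1/\gamma\rceil$ steps, apply

$$
u_k=\Pi_{\mathbb U}\big(K\xi_k+K'(x_k-\xi_k)\big). \tag{11}
$$

**Lemma 3 (Near Maneuver).** Under Assumptions 1–4, (10) has a solution. If $\|x_0\|\le D_0$, the law (11) brings the state into $\mathbb X_f$ within $M$ steps with probability at least $\pi^M/2$.

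Lemmas 2 and 3 are proved in Appendix C.

### C. SMPC Algorithm with Recovery

**Offline Step.**

1. Carry out the offline step of [1] for the truncated system, obtaining $\mathbb C$ and the quadratic program.
2. Determine $D_0$ and a solution of (10).

**Online Implementation.** At each time $k$:

1. If $x_k\in\mathbb C$, stop any running maneuver and apply $u_{\rm MPC}(x_k)$.
2. Otherwise, continue the running maneuver.
3. If none is running, start a far maneuver when $\|x_k\|>D_0$ and a near maneuver when $\|x_k\|\le D_0$.

### D. Theoretical Guarantees

In this subsection, Assumptions 1–4 hold with $r=2$. The constants $c$ depend on the law of $w_k$ only through $\pi$ and an upper bound on $\|w_k\|_{L^p}$. They depend on the offline samples only through an upper bound on $\max_{\mathbb C}\|x\|$.

**Proposition 1 (Recovery of Feasibility).** For every $x_0\in\mathbb R^n$, the scheme is defined at all times and $u_k\in\mathbb U$. The first time $\tau$ at which $x_\tau\in\mathbb C$ satisfies

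$$
\mathbb E\Big[\tau^2+\sum_{k<\tau}\|x_k\|^2\Big]\le cV(x_0). \tag{12}
$$

**Proof.** The first claim holds by construction. Put $G=V+\Lambda$ outside $\mathbb C$ and $G=0$ on $\mathbb C$, with $\Lambda>0$ to be chosen. Consider a maneuver that starts at $x\notin\mathbb C$ and stops at $x'$. Stopping on entry into $\mathbb C$ can only lower its final value of $G$, its length and its cost.

A far maneuver gives $\mathbb EG(x')\le\frac34V(x)+\Lambda$. A near maneuver has bounded length and starts in a bounded set, so Lemma 3 gives $\mathbb EG(x')\le c+(1-\pi^M/2)\Lambda$. For large $\Lambda$, both bounds are at most $\theta G(x)$ with a fixed $\theta<1$.

Let $G_i$ be the value of $G$ at the start of maneuver $i$, with $G_i=0$ after entry. Then $\mathbb EG_i\le\theta^iG_0$. By (9), maneuver $i$ has length at most $c\sqrt{G_i}$ and conditional expected cost at most $cG_i$. The same bounds hold for near maneuvers. Summing the costs, and applying Minkowski's inequality to the lengths, gives (12). $\square$

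Now suppose that $x_k\in\mathbb C$. Let $\tau_k\ge0$ be the number of consecutive states after $x_k$ that lie outside $\mathbb C$, and let $J_k$ be the sum of their squared norms. Both vanish unless $w_k\notin\mathbb W$, and $V(x_{k+1})\le c(1+\|w_k\|^s)$. Hence (12) gives, conditionally on the past at time $k$,

$$
\mathbb E_k[\tau_k^2+J_k]\le c\mu. \tag{13}
$$

**Proposition 2 (Constraint Satisfaction).** If $x_0\in\mathbb C$, then for all $k\ge0$ and all $\alpha$,

$$
\mathbb P\{[H_x]_\alpha x_{k+1}>[h_x]_\alpha\}\le\epsilon_\alpha+c\mu.
$$

For $x_0\notin\mathbb C$, the same holds with the additional term $cV(x_0)/(k+1)^2$.

**Proof.** If $x_k\notin\mathbb C$, then either $\tau\ge k+1$, or $x_{k-l}\in\mathbb C$ and $\tau_{k-l}\ge l$ for some $l\ge1$. By (13) and Markov's inequality,

$$
\mathbb P\{x_k\notin\mathbb C\}\le\frac{\mathbb E\tau^2}{(k+1)^2}+\sum_{l\ge1}\frac{c\mu}{l^2}.
$$

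If $x_k\in\mathbb C$, the conditional violation probability is at most $\epsilon_\alpha+\mathbb P\{w_k\notin\mathbb W\}\le\epsilon_\alpha+\mu$. Add the two bounds and use (12). $\square$

The main result of this section follows. Its proof is in Appendix D.

**Proposition 3 (Global Asymptotic Bound).** Let $C_0$ and $\omega$ be as in (5). For every $x_0\in\mathbb R^n$ and $t\ge1$,

$$
\frac1t\sum_{k=0}^{t-1}\mathbb E\|x_k\|^2\le C_0+(c+\omega)\mu+\frac{\omega+cV(x_0)}{t}. \tag{14}
$$

If $\mu=0$ and $x_0\in\mathbb C$, recovery is never used and Assumption 3 is not needed. The scheme and its bound are then those of [1].

For Gaussian noise with covariance $\sigma^2I$, $\sigma\le1$, and a fixed neighborhood $\mathbb W$ of the origin, $c$ is uniform in $\sigma$ and $\mu$ is exponentially small in $1/\sigma^2$.

## III. Necessary and Sufficient Conditions

This section uses Assumption 1 only, and needs no terminal set or truncated design. The bound of order $r\ge2$ is called *attainable* if there is a constant $C$ such that, from every $x_0\in\mathbb R^n$, some admissible controller achieves (1). The proofs are in Appendix E.

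**Proposition 4 (Attainability).**

(a) Under Assumptions 2 and 3, the bound of order $r$ is attainable.

(b) If the bound of order $r$ is attainable, then Assumption 2 holds and $\rho_r\le1$.

(c) If $\rho_r>1$ and $v^Td_k$ is unbounded for every $v\ne0$, the left side of (1) is infinite for every initial state and every admissible controller.

In two general situations, the necessary and sufficient conditions can be made to meet.

**Proposition 5 (Exact Conditions).** Let $w_k$ have finite moments of all orders.

(a) The bounds of all orders are attainable if and only if Assumption 2 holds and $\rho_\infty\le1$.

(b) Let $\mathcal A$ be irreducible and $d_k$ unbounded. The bound of order two is attainable if and only if either $\rho_2<1$, or Assumption 2 holds and $\rho_\infty\le1$.

Part (a) is the counterpart of the criterion of [4] for random matrices. The controller may depend on the order. Neither criterion involves the size of $\mathbb U$ or the variance of the noise.

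For reducible $\mathcal A$, the necessary conditions of Proposition 4(b) are not sufficient, even for Gaussian noise. In fact, $\kappa_n$ cannot be replaced by a subexponential function of $n$.

**Proposition 6 (Exponentially Many Moments).** Let $n\ge3$, $r\ge2$ and $2<p<(3/2)^{n-2}r$. There is a system of dimension $n$ satisfying Assumptions 1 and 2, with $\rho_p=1$ and $\mathbb E\|w_k\|^p<\infty$, for which the left side of (1) is infinite for every initial state and every admissible controller. One may require in addition either that $\rho_\infty=1$ or that $w_k$ be Gaussian.

## IV. Proximity Operations Models

Let $A_c$ be the continuous-time matrix of the double integrator or of the Hill–Clohessy–Wiltshire equations. Suppose that the sampling interval $h_k$ is i.i.d. and bounded, so that $A_k=e^{h_kA_c}$. Products of these matrices grow polynomially, and hence $\rho_\infty=1$. Uncertainty in the mass changes only $B_k$.

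The value $\rho_\infty=1$ is also obtained for a double integrator written in a frame that turns by a random rotation $O_k$ at each step:

$$
A_k=\begin{bmatrix}O_k&h_kO_k\\0&O_k\end{bmatrix}.
$$

For these models, solvability of (3) is enough to attain (1) with untruncated Gaussian noise and any positive thrust limit. Propositions 1–3 apply whenever the truncated design satisfies Assumption 4.

The numerical model of [1] behaves differently. It represents linearization errors by a diagonal entry $q_1\ge5\cdot10^{-5}$, and the first coordinate vector is an eigenvector of the continuous-time matrix with eigenvalue $q_1$. Discretization therefore gives $\rho_2>1$. If $B_w$ is nonsingular, Proposition 4(c) shows that no admissible controller achieves (1) with untruncated nondegenerate Gaussian noise. For that model, the truncation is essential.

## V. Conclusions

The asymptotic bound of OS-SMPC has been extended to unbounded disturbances and arbitrary initial states, under a growth condition on the open loop and without structural assumptions on the uncertain matrices. For disturbances with all moments, exact criteria were obtained for bounds of all orders, and for order two in the irreducible case with unbounded noise.

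Some questions remain. Order two is not fully characterized for reducible systems with $\rho_2=1$ that violate Assumption 3. The best exponential base in $\kappa_n$ lies between $3/2$ and $27$. The constants have not been optimized, and the far maneuver uses conditional sampling, so no claim of real-time implementability is made for it.

## Appendix A. Invariant Blocks

Call $\mathcal A$ *nonexpansive* if all its matrices have operator norm at most one in a common norm.

In a suitable basis, $\mathcal A$ is block upper triangular with at most $n$ irreducible diagonal blocks. The $p$-radius of each block is at most $\rho_p$. If the products of every diagonal block are bounded in $L^p$, where $p\le\infty$, then

$$
\|\Phi_k\|_{L^p}\le c(1+k)^{n-1}. \tag{15}
$$

Indeed, for two blocks the off-diagonal part of $\Phi_k$ is

$$
\sum_{j<k}(A^{11}_{k-1}\cdots A^{11}_{j+1})\,A^{12}_j\,\Phi^{22}_j.
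$$

The three factors in each term are independent, so (15) follows by induction on the number of blocks.

**Lemma 4.** Let $1\le p<\bar p<\infty$.

(a) There is a seminorm $N$, with maximum one on the unit sphere, such that

$$
\|N(A_0x)\|_{L^p}\le\max\{1,\rho_p\}\,N(x)\quad\text{for all }x,
$$

with equality if $\rho_p\ge1$. It is a norm if $\mathcal A$ is irreducible, and $N^2$ is a quadratic form if $p=2$.

(b) If $\mathcal A$ is irreducible and $\rho_{\bar p}\le1$, then $\rho_p<1$ or $\mathcal A$ is nonexpansive.

(c) $\rho_\infty\le1$ if and only if $\rho_p\le1$ for all finite $p$.

**Proof.** (a) For $0<\theta<\theta^*=\max\{1,\rho_p\}^{-p}$, define a norm by

$$
N_\theta(x)^p=\sum_{k\ge0}\theta^k\,\mathbb E\|\Phi_kx\|^p.
$$

It satisfies $N_\theta(x)^p=\|x\|^p+\theta\,\mathbb EN_\theta(A_0x)^p$. Divide $N_\theta$ by its maximum on the unit sphere. The resulting functions are 1-Lipschitz, so they have a locally uniform limit $N$ along a sequence $\theta\uparrow\theta^*$. This gives the inequality.

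If $\rho_p\ge1$, the normalizing maxima diverge by (4). The term $\|x\|^p$ then disappears in the limit, which gives equality. The kernel of $N$ is a proper invariant subspace, so it is zero in the irreducible case. For $p=2$, $N^2$ is a limit of quadratic forms.

(b) Take the norm $N$ of part (a) for $\bar p$, and put $g_k(x)=\|N(\Phi_kx)\|_{L^p}$. These functions are continuous and nonincreasing in $k$.

Suppose that for each $x$ with $N(x)=1$, some $g_k(x)$ is less than one. By compactness, one $k$ works for all such $x$, and hence $\rho_p<1$.

Otherwise, some $x$ satisfies $1=g_k(x)\le\|N(\Phi_kx)\|_{L^{\bar p}}\le1$ for all $k$. Equality of the two norms forces $N(\Phi_kx)=1$ almost surely. By continuity, the orbit of $x$ under all products from $\mathcal A$ is bounded. Vectors with bounded orbits form an invariant subspace, which must be $\mathbb R^n$. The supremum of the Euclidean norm over the orbit of a vector is then a nonexpansive norm.

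(c) One direction is monotonicity. For the other, work in an irreducible block and take a limit $N$ of the norms of part (a) as $p\to\infty$. Then $\|N(A_0x)\|_{L^{p'}}\le N(x)$ for every finite $p'$, so $N(Ax)\le N(x)$ on the support. By irreducibility, $N$ is a norm. Now apply (15) with $p=\infty$. $\square$

## Appendix B. Proof of the Low-Energy Lemma

We use the following consequence of Burkholder's inequality [20] and Minkowski's inequality. For martingale differences $\Delta_j$ in a Euclidean space and $p\ge2$,

$$
\Big\|\sum_j\Delta_j\Big\|_{L^p}\le c_p\Big(\sum_j\|\Delta_j\|_{L^p}^2\Big)^{1/2}. \tag{16}
$$

In case (S), the plan $U_k=0$ satisfies (7). In case (M), Lemma 4(b) shows that each irreducible diagonal block is nonexpansive or has $p$-radius less than one.

Assumption 2 supplies a *base plan* $(\Xi_k,\Upsilon_k)$, generated by $u=Kx$. Its matrices are bounded for each $k$, and $\mathbb E\|\Xi_k\|\to0$. Only these two properties will be used.

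We prove by induction that, with $i$ diagonal blocks, (7) holds with $3^i-1$ in place of $b$. This implies the lemma, since increasing the exponent weakens (7). The case $i=0$ is trivial.

Let $L$ be the invariant subspace of the first block, and write $x=(a,z)$ with $a\in L$. The component $z$ obeys the quotient system $(A_k^{22},B_k^2)$. Projecting the base trajectories from $(0,z)$ gives a base plan for this system. The quotient therefore satisfies (7) with exponent $b'=3^{i-1}-1$.

*Step 1: Lifting a quotient plan.* For a quotient plan $(Z_k,Y_k)$, put

$$
\tilde X_kx=(0,Z_kz),\qquad \tilde U_kx=Y_kz,
$$

$$
F_0x=(a,0),\qquad F_{k+1}x=\big((A_k^{12}Z_k+B_k^1Y_k)z,\,0\big).
$$

Then

$$
\tilde X_0+F_0=I,\qquad A_k\tilde X_k+B_k\tilde U_k=\tilde X_{k+1}+F_{k+1}. \tag{17}
$$

This is a plan except for the remainders $F_k$, which take values in $L$.

*Step 2: Plans for initial states in $L$.* We claim that there is $\lambda_0\in(0,1)$ such that, for each $\lambda\in(0,\lambda_0]$, some plan $(X^L,U^L)$ for initial states in $L$ satisfies

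$$
\|X_k^L\|_{L^p}\le ce^{-\lambda k/2},\qquad \|U_k^L\|_{L^p}\le c\lambda e^{-\lambda k/2}. \tag{18}
$$

If the first block has $p$-radius less than one, take $U^L=0$. Otherwise, let $|\cdot|$ be a nonexpansive norm on $L$.

Run the base plan for $T_0\ge1$ steps, and continue with the lift of the quotient plan for $\eta=1$. This gives a triple $(X^*,U^*,F^*)$ satisfying (17), with

$$
F_l^*=0\quad(l<T_0),\qquad F_l^*=F^{(T_0)}_{l-T_0}\,\Xi_{T_0}\quad(l\ge T_0).
$$

Let $\zeta_{j,l}$ be the operator norm of $F_l^{*(j)}$ on $(L,|\cdot|)$. It depends only on $q_j,\dots,q_{j+l-1}$. By independence, $\sum_l\mathbb E\zeta_{0,l}\le c\,\mathbb E\|\Xi_{T_0}\|$, with $c$ independent of $T_0$. Fix $T_0$ so that

$$
\sum_{l\ge1}\mathbb E\zeta_{0,l}\le\tfrac14. \tag{19}
$$

The three sequences $X^*$, $U^*$, $F^*$ decay exponentially in $L^p$.

We now keep most of the state in an uncontrolled component $a_k\in L$. At each step, a fraction $\lambda$ of it is passed to this triple, and the remainders are added back. For $a_0\in L$, define

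$$
a_{k+1}=(1-\lambda)A_ka_k+\lambda\sum_{j\le k}F^{*(j)}_{k+1-j}a_j,
$$

$$
x_k=(1-\lambda)a_k+\lambda\sum_{j\le k}X^{*(j)}_{k-j}a_j,\qquad
u_k=\lambda\sum_{j\le k}U^{*(j)}_{k-j}a_j. \tag{20}
$$

By (17) and $X_0^*=I$, we have $x_0=a_0$ and $x_{k+1}=A_kx_k+B_ku_k$. All quantities are linear in $a_0$, so (20) defines a plan on $L$. Nonexpansiveness gives

$$
|a_k|\le(1-\lambda)^k|a_0|+\lambda\sum_{l=1}^{k}\sum_{j=0}^{k-l}(1-\lambda)^{k-l-j}\,\zeta_{j,l}\,|a_j|. \tag{21}
$$

Let $|a_0|=1$ and $\theta=1-\lambda/2$. We show by induction on $k$ that $\||a_k|\|_{L^p}\le4\theta^k$. Note that

$$
\sum_{h\ge0}\Big(\frac{1-\lambda}{\theta}\Big)^{2h}\le\sum_{h\ge0}\Big(\frac{1-\lambda}{\theta}\Big)^{h}\le\frac2\lambda.
$$

Split each $\zeta_{j,l}$ in (21) into its mean and its centered part. The means contribute at most

$$
4\theta^k\cdot2\sum_{l\ge1}\theta^{-l}\,\mathbb E\zeta_{0,l}
$$

to the $L^p$ norm.

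For the centered parts, fix $l$ and a residue class of $j$ modulo $l$. Since $a_j$ depends only on $q_0,\dots,q_{j-1}$, the terms $(\zeta_{j,l}-\mathbb E\zeta_{j,l})|a_j|$ in that class are martingale differences. Applying (16) to each of the $l$ classes, the centered parts contribute at most

$$
4\theta^k\cdot c\sqrt\lambda\sum_{l\ge1}l\,\theta^{-l}\|\zeta_{0,l}\|_{L^p}.
$$

By (19) and exponential decay, the two factors multiplying $4\theta^k$ have sum at most $3/4$ for all sufficiently small $\lambda$. Hence $\||a_k|\|_{L^p}\le\theta^k+3\theta^k$, which closes the induction on $k$. Substituting in (20), and using independence and the exponential decay of $X^*$ and $U^*$, proves (18).

*Step 3: General initial states.* Lift the quotient plan with parameter $\eta$, and remove each remainder with the plan of Step 2:

$$
X_k=\tilde X_k+\sum_{j\le k}X^{L(j)}_{k-j}F_j,\qquad
U_k=\tilde U_k+\sum_{j\le k}U^{L(j)}_{k-j}F_j.
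$$

By (17), this is a plan. The two factors in each term are independent, and

$$
\sum_je^{j\eta^{b'}/c}\|F_j\|_{L^p}\le c\eta^{-b'}.
$$

Choose $\lambda=\lambda_0\eta^{2b'+2}$. Young's convolution inequality and (18) give

$$
\Big(\sum_k\|U_k\|_{L^p}^2\Big)^{1/2}\le c\eta+c\eta^{-b'}\sqrt\lambda\le c\eta.
$$

For $0\le\nu\le\min\{\eta^{b'}/c,\lambda/4\}$, they also give

$$
\sum_ke^{\nu k}\big(\|X_k\|_{L^p}+\|U_k\|_{L^p}\big)\le\frac{c\eta^{-b'}}{\lambda}\le c\eta^{-(3b'+2)}.
$$

This is (7) with exponent $3b'+2=3^i-1$. $\square$

## Appendix C. Proofs for the Recovery Maneuvers

**Proof of Lemma 2.** In case (S), $\|x_T\|_{L^r}\le\|x_0\|/4+c$ and $T$ is fixed, so (9) follows.

In case (M), the unsaturated input $\hat u$ would produce the trajectory

$$
\hat x_k=X_kx_0+\sum_{j=1}^kX'^{(j)}_{k-j}d_{j-1}.
$$

Include the whole sequence $q$ in the initial $\sigma$-field. The noise terms in (8) are then martingale differences in $j$. By (7) and (16),

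$$
\|\hat u_k\|_{L^p}\le cD^{-1}+cD^{-1/(2b)}\le cD^{-1/(2b)}.
$$

By (7) and the triangle inequality,

$$
\|\hat x_k\|_{L^p}\le cD^{3b}e^{-kD^{-2b}/c}+cD^{1/2}.
$$

Next we bound the effect of saturation. We have $\|u_k-\hat u_k\|\le\|\hat u_k\|$, and the difference vanishes when $\hat u_k$ lies in a fixed ball about the origin. Since $s\le p$,

$$
\mathbb E\|u_k-\hat u_k\|^s\le c\,\mathbb E\|\hat u_k\|^p\le cD^{-p/(2b)}.
$$

Moreover,

$$
x_k-\hat x_k=\sum_{j<k}A_{k-1}\cdots A_{j+1}B_j(u_j-\hat u_j),
$$

where $A_{k-1}\cdots A_{j+1}$ is independent of $B_j(u_j-\hat u_j)$. By (15), for $k\le T$,

$$
\|x_k-\hat x_k\|_{L^s}\le cT^nD^{-p/(2bs)}=cD^{3bn-p/(2bs)}\le c.
$$

The last step uses $p=27nb^3r\ge18nb^3(r+1)=6nb^2s$.

It follows that $\|x_k\|_{L^s}\le cD^{3b}$ for $k\le T$. Since $TD^{-2b}=D^b$, it also follows that $\|x_T\|_{L^s}\le cD^{1/2}$. Hence

$$
\mathbb E\|x_T\|^s\le cD^{s/2}\le\tfrac12\|x_0\|^s+c,
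$$

and the second quantity in (9) is at most $D^{6b}+cD^{3b(r+1)}\le cD^s$. $\square$

**Proof of Lemma 3.** Consider (2) with $d_k=0$, unconstrained inputs and stage cost $\gamma\|x\|^2+\|u\|^2$. The Riccati recursion started at zero gives the optimal finite-horizon cost matrices. They increase with the horizon. Comparison with the plan of Lemma 1 bounds them by $c(\gamma\eta^{-2b}+\eta^2)I$.

Their limit $P'\succeq\gamma I$ and its minimizing gain $K'$ satisfy the equation in (10). Choosing first $\eta$ and then $\gamma$ small gives the norm bound.

Now condition on values $w_0,\dots,w_{M-1}\in\beta\mathbb W$. This event has probability at least $\pi^M$ and does not change the law of $q$. Put $e_k=x_k-\xi_k$, and let $\sigma$ be the first time at which $\|e_k\|_{P'}>\varrho$. Since $0\in\beta\mathbb X_f$, we have $\|e_0\|_{P'}^2\le\varrho^2/2$.

For $k<\sigma$, we have $K\xi_k\in\beta\mathbb U$ and $\|K'e_k\|\le\|e_k\|_{P'}\le\varrho$. The projection in (11) is therefore inactive. Also, $(A_k+B_kK)\xi_k+d_k\in\beta\mathbb X_f$, so

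$$
\|e_{k+1}\|_{P'}\le\|(A_k+B_kK')e_k\|_{P'}.
$$

By (10) and optional stopping,

$$
\mathbb E\Big[\|e_{\sigma\wedge M}\|_{P'}^2+\gamma\sum_{k<\sigma\wedge M}\|e_k\|^2\Big]\le\varrho^2/2.
$$

If $x_k\notin\mathbb X_f$, then $\|e_k\|>\varrho$. Thus, if the state does not reach $\mathbb X_f$ by time $M$, the bracket is at least $\varrho^2$: through its first term when $\sigma\le M$, and through its second otherwise. Failure has conditional probability at most $1/2$. $\square$

## Appendix D. Proof of the Global Asymptotic Bound

Note that $C_0\ge0$, as follows by iterating (5) with $W$ bounded. Extend $W$ by the value $\omega$ outside $\mathbb C$.

If $x_k\notin\mathbb C$, then $W(x_{k+1})\le W(x_k)$. If $x_k\in\mathbb C$, splitting on the event $w_k\in\mathbb W$ and using (5) gives

$$
\mathbb E_kW(x_{k+1})\le W(x_k)-\|x_k\|^2+C_0+\omega\mu.
$$

Summation yields

$$
\sum_{k<t}\mathbb E\big[\|x_k\|^2\mathbf 1\{x_k\in\mathbb C\}\big]\le\omega+t(C_0+\omega\mu).
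$$

Each state outside $\mathbb C$ before time $t$ either precedes $\tau$ or is counted in some $J_k$ with $k<t$. By (12) and (13), these states contribute at most $cV(x_0)+tc\mu$. Adding the two bounds proves (14). $\square$

## Appendix E. Proofs of the Necessary and Sufficient Conditions

**Proof of Proposition 4.** (a) Apply far maneuvers one after another. By (9), the state $y_i$ at the start of maneuver $i$ satisfies $\mathbb E\|y_i\|^s\le2^{-i}\|x_0\|^s+c$. The first $t$ steps lie within the first $t$ maneuvers. Using (9) again,

$$
\sum_{k<t}\mathbb E\|x_k\|^r\le c(\|x_0\|^s+t).
$$

(b), (c) Suppose that $\rho_r>1$, and take $N$ from Lemma 4(a) with $p=r$. Let $c_0$ bound $N(B(q)u)$ for $u\in\mathbb U$, and put $c_1=c_0/(\rho_r-1)$.

Suppose that the event $\{N(x_k)>c_1\}$ has positive probability for some $k$. For $l\ge k$, let $\alpha_l$ be the $L^r$ norm of $N(x_l)$ conditioned on this event. Jensen's inequality in $w_l$, followed by Minkowski's inequality, gives

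$$
\alpha_{l+1}\ge\rho_r\alpha_l-c_0,\qquad\text{that is,}\qquad \alpha_{l+1}-c_1\ge\rho_r(\alpha_l-c_1).
$$

The $r$-th moment then grows exponentially. A finite left side in (1) therefore forces $N(x_k)\le c_1$ almost surely for all $k$.

This excludes some initial states, so attainability implies $\rho_r\le1$. It also forces $N(d_0)$ to be bounded. Since $N(x)\ge|v^Tx|$ for some $v\ne0$ and all $x$, part (c) follows.

It remains to derive Assumption 2. Attainability of order $r$ implies attainability of order two, with some constant $C$. Take the corresponding trajectories starting from $D$ times each coordinate vector. Replace their states and inputs by the conditional expectations given the sequence $q$, and divide by $D$. The results are the columns of a plan, and by Jensen's inequality

$$
\limsup_{t\to\infty}\frac1t\sum_{k<t}\mathbb E\|X_k\|^2\le nC/D^2.
$$

For large $D$, some $T\ge1$ therefore has $\mathbb E\|X_T\|^2<1$. Restarting this plan every $T$ steps gives a finite infinite-horizon quadratic cost. The Riccati recursion with weights $Q,R$ is then increasing and bounded. Its limit and the corresponding gain satisfy (3) with equality. $\square$

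The remaining proofs use a *stationary version* of the closed loop. Suppose that the left side of (1) is finite for some controller and initial state. Average the laws of the first $t$ time shifts of $(x_k,u_k,A_k,B_k,d_k)_{k\ge0}$. These averages are tight. Any weak limit point is stationary, obeys (2) with $u_k\in\mathbb U$, and has $\mathbb E\|x_k\|^r<\infty$.

In this limit, $(A_k,B_k,d_k)$ has its original law and is independent of $(x_k,u_k)$ and of all earlier variables. Indeed, being a product measure with one fixed factor is preserved by averaging and by weak limits.

**Proof of Proposition 5.** Part (a) follows from Proposition 4(a), (b) and Lemma 4(c). Sufficiency in (b) follows from Proposition 4(a), because $\rho_2<1$ implies (3) with $K=0$.

For necessity in (b), Proposition 4(b) leaves only the case $\rho_2=1<\rho_\infty$ to exclude. In that case, Lemma 4(b) with $p=1$ and $\bar p=2$ gives $\rho_1<1$. Hence

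$$
N_1(x)=\sum_{k\ge0}\mathbb E\|\Phi_kx\|
$$

is a norm, and $\mathbb EN_1(A_0x)=N_1(x)-\|x\|$. Lemma 4(a) gives a Euclidean norm $N_2$ with $\mathbb EN_2(A_0x)^2=N_2(x)^2$. Since the input is bounded and the noise is centered, there is $c_2$ such that

$$
\mathbb E_kN_2(x_{k+1})^2\ge N_2(x_k)^2-c_2\|x_k\|,
$$

$$
\mathbb E_kN_1(x_{k+1})\le N_1(x_k)-\|x_k\|+c_2.
$$

Thus $\phi=N_2^2-(c_2+1)N_1$ satisfies

$$
\mathbb E_k\phi(x_{k+1})\ge\phi(x_k)+\|x_k\|-c_3
$$

for a constant $c_3$. Let $h$ be the maximum of $\phi$ on the ball of radius $c_3+1$, and put $\psi=\max\{\phi,h\}$. Then

$$
\mathbb E_k\psi(x_{k+1})\ge\psi(x_k)+\mathbf 1\{\phi(x_k)>h\}.
$$

In the stationary version, $\psi(x_k)$ is integrable, so $\phi(x_k)\le h$ almost surely. As $\phi$ is coercive, the state is bounded. By (2), so is $d_k$, a contradiction. $\square$

**Proof of Proposition 6.** Let $\sigma_{i,k}$ be independent uniform signs. Let $(a_k)$ be an independent bounded i.i.d. scalar sequence with $\mathbb Ea_k^2<1$. Consider

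$$
[x_{k+1}]_1=a_k[x_k]_1+w_k,
$$

$$
[x_{k+1}]_i=[x_k]_i+\sigma_{i,k}[x_k]_{i-1}+u_{i,k},\qquad |u_{i,k}|\le1,\quad 2\le i\le n.
$$

The linear law $u_{i,k}=-[x_k]_i$ gives a triangular closed loop with diagonal $(a_k,0,\dots,0)$. It is mean-square stable, so Assumption 2 holds.

Suppose that the left side of (1) is finite, and pass to the stationary version. Fix $i\ge3$ and an integer $T\ge4$. The conditional mean $\mathbb E_0[x_k]_{i-1}$ changes by at most one per step. Hence, on the event $|[x_0]_{i-1}|\ge2T$,

$$
\mathbb E_0[x_k]_{i-1}^2\ge T^2\qquad\text{for }k<T.
$$

On this event, the martingale sum $\sum_{k<T}\sigma_{i,k}[x_k]_{i-1}$ has conditional variance at least $T^3$. The inputs move coordinate $i$ by at most $T$, so

$$
\big(\mathbb E_0[x_T]_i^2\big)^{1/2}\ge T^{3/2}-T\ge T^{3/2}/2.
$$

For every $\ell\ge2$, stationarity and Jensen's inequality now give

$$
\mathbb E|[x_0]_i|^\ell\ge(T^{3/2}/2)^\ell\;\mathbb P\{|[x_0]_{i-1}|\ge2T\}.
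$$

Thus, if coordinate $i$ has a finite moment of order $\ell$, coordinate $i-1$ has all moments of order less than $3\ell/2$. Iterating from $i=n$, coordinate 2 has all moments of order less than $p^*=(3/2)^{n-2}r$. So does coordinate 1, since

$$
|[x_0]_1|\le|[x_1]_2|+|[x_0]_2|+1.
$$

For the first variant, take $a_k=0$, so that $\rho_\infty=1$. Let $w_k$ be symmetric, with a finite moment of order $p$ and an infinite moment of some order in $(p,p^*)$. Since $[x_1]_1=w_0$, this is a contradiction.

For the second variant, let $w_k$ be standard Gaussian. Let $a_k=2$ with probability $2^{-p}$ and $a_k=0$ otherwise. Then $\mathbb Ea_k^2<1$ and $\mathbb Ea_k^p=1$, so $\rho_p=1$ by (15). Stationarity and the strict form of Jensen's inequality give

$$
\mathbb E|[x_0]_1|^p=\mathbb E|a_0[x_0]_1+w_0|^p>\mathbb E|a_0[x_0]_1|^p=\mathbb E|[x_0]_1|^p,
$$

again a contradiction. $\square$
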